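# Multi-Armed Bandits with Imperfect Probes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an $n$-armed bandit in which the learner may probe $k$ arms before each play, and up to $B$ of the answers are false. Truthful probes are known to give regret independent of the horizon. Bhaskara et al. (2023) asked whether such bandit guarantees extend to imperfect probes. We show that they do, and we determine the optimal rate. If the faulty rounds are fixed in advance, the minimax regret is $\Theta(n/k+\min\{B,\sqrt{nB}\})$. This holds for adversarial rewards when probes report values, and for independent arms when probes only name a winner. If the oracle chooses when to lie after seeing the probes, $n/k$ is replaced by $n\ln(1+(B+1)/k)$, which is again optimal for adversarial rewards. Unlike in full-information learning, a bound on $B$ must be known for such guarantees. Without one, the optimal price over $T$ rounds is an additive $\Theta(n\ln(T/n))$.

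## 1 Introduction

### 1.1 Background and Motivation

**Bandits with Probes.** In the multi-armed bandit problem, a learner plays one of $n$ arms in each of $T$ rounds and competes with the best fixed arm. The minimax regret is of order $\sqrt{nT}$ [3, 4]. Bhaskara, Gollapudi, Im, Kollias and Munagala [1] let the learner first consult an oracle about $k$ arms. The oracle either names the best of them in the current round or reports their rewards.

For independent arms they obtained regret $O(n^2\log T)$ with two probes of the first kind, and $O(n^2)$ with three of the second. For correlated arms they obtained $\tilde O(n^{8/3}T^{1/3})$. Guan [2] recently showed that two probes give the optimal regret $\Theta(\min\{T,n\})$ for independent arms. The same rate holds for arbitrary fixed reward sequences when same-round reward differences are observed. These guarantees assume a truthful oracle.

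**Bandits with Imperfect Probes.** The oracle models a predictor, and predictors make mistakes. For full-information linear optimization with $B$ wrong answers, [1] obtains regret proportional to $\sqrt{B+1}$ and notes that a doubling trick handles unknown $B$. Extending the bandit results to imperfect answers is posed as an open question in [1, Section 7]. The obstacle is that a bandit learner cannot check what it is told about an arm unless it plays that arm.

### 1.2 An Illustrative Example

A router asks a monitoring service about two of $n$ routes before sending each packet. Route 1 always has quality $1/2$, and the service reports quality $0$ for every other route.

If the service overstates a route, the router uses it and sees the error. An understated route is never used, so that error stays hidden. If the router spreads its probes evenly, $B$ lies can conceal an excellent route for about $nB$ rounds. The router must therefore *audit*, by sometimes playing a route that was reported to be bad. Against a truthful service each audit costs $1/2$, so bounded regret allows only boundedly many audits. Our results determine how much auditing is needed and when it can stop.

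### 1.3 Main Contributions and Organization

**i) One algorithm for both kinds of probe.** Section 2 defines two models, which together contain all the bandit settings of [1]. Section 3 gives an algorithm for both. It hides its audits among ordinary probes, and it stops auditing arms that have fallen far enough behind.

**ii) Optimal horizon-free regret.** Section 4 gives the following characterization.

**Proposition 1 (Minimax Regret).** *Let $2\le k\le n/2$. If the $B$ faulty rounds are fixed in advance, the horizon-free minimax regret in both models is*
$$\Theta\Big(\frac nk+\min\{B,\sqrt{nB}\}\Big).$$
*If the oracle chooses when to lie after seeing the probes, it is*
$$O\Big(n\ln\Big(1+\frac{B+1}{k}\Big)+\min\{B,\sqrt{nB}\}\Big)$$
*in both models, and this order is optimal for adversarial rewards.*

For independent arms, the second bound is optimal when the game may end at a stopping time. At a fixed horizon we leave a gap of at most $O(\log n)$ in that case, and only for $k\ll B\ll n\ln^2 n$.

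**iii) The price of not knowing $B$.** Every algorithm with bounded regret under truthful probes has worst-case regret linear in $B$. Given $T$ but not $B$, our algorithm has regret $O(\sqrt{nB}+n\ln(e+T/n))$, and the logarithmic term cannot be improved.

Complete proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Bandit Model with Imperfect Probes

Let $2\le k\le n$. In round $t$, the environment fixes a hidden reward vector $X_t\in[0,1]^n$. The learner probes a set $S_t$ of at most $k$ arms and receives a report. It then plays any arm $i_t$, and earns and observes the true reward $X_{t,i_t}$. The regret is
$$\mathrm{Reg}(T)=\max_a\ \mathbb E\sum_{t=1}^T\big(X_{t,a}-X_{t,i_t}\big).$$

**Definition 1 (Value and Winner Models).**

- In the *Value model*, $X_t$ may depend arbitrarily on earlier rounds. The report is a vector $Y\in[0,1]^{S_t}$, and it is true if it agrees with $X_t$ on $S_t$.
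- In the *Winner model*, rewards are independent across arms and i.i.d. over time, with mean vector $\mu$. The report is an arm of $S_t$, and it is true if that arm maximizes $X_t$ on $S_t$.

The *recommended arm* is the arm named, or an arm with the largest reported value.

The Value model extends AllProbe of [1] to adversarial rewards. The Winner model is BestProbe of [1].

### 2.2 Scheduled and Targeted Lies

A false report is a *lie*. The oracle knows the algorithm, the past, $X_t$ and $S_t$. It does not know the coins that the learner will toss after the report.

**Definition 2 (Oracles).** A *targeted* oracle tells at most $B$ lies on every run. A *scheduled* oracle may lie only in a set of $B$ rounds that is fixed in advance and unknown to the learner.

The *horizon-free minimax regret* is $\sup_T\inf\sup\mathrm{Reg}(T)$. The infimum is over algorithms, and the inner supremum is over environments and oracles. Our lower bounds let the algorithm know $T$, while our horizon-free algorithms do not use it.

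### 2.3 Comparison with Related Models

1. With predictable sequences [6, 7], the learner has a prediction for every arm. Here it hears about only $k$ arms, and the errors may depend on which arms it asks about.
2. In corruption-robust bandits [8], the reward observed from the played arm is corrupted. Here that observation is reliable, and the corruption is in the advice.
3. Bhaskara, Cutkosky, Kumar and Purohit [9] obtain $O(\log T)$ regret for linear bandits with queries. They tolerate bad responses using feedback on response quality.
4. Di Gregorio et al. [10] study noisy probes in online convex optimization. Bacchiocchi et al. [11] study bandits with a budget of best-action queries.

## 3 The Proposed Audit-and-Follow Algorithm

The algorithm has one parameter $L\ge0$, which should bound how long the oracle can conceal an arm. Fix the constants $\kappa=2^9$ and $c=32\kappa$, which we have not optimized. Partition the arms into $g=\lceil n/(k-1)\rceil$ groups, each of size at most $\lceil n/g\rceil\le\min\{k-1,2n/g\}$.

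Time is divided into *iterations* of $r$ rounds, where $r=1$ in the Value model and $r=2$ in the Winner model. Each iteration has an *anchor* arm $I$, and $X$ denotes the reward vector of its first round. In the Winner model, the second round probes nothing and plays $I$, which gives a fresh sample $X'_I$.

### 3.1 Audit Statistics and Pseudo-Rewards

**Definition 3 (Audit Statistic).** Suppose $\{I,J\}$ was probed. If $J=I$, an audit plays $I$ and returns $G=0$. Otherwise:

- In the Value model, it tosses a fair coin. It either plays $J$ and returns $G=2X_J-Y_I-Y_J$, or plays $I$ and returns $G=Y_I+Y_J-2X_I$.
- In the Winner model, it plays $J$ and returns $G=X_J-X'_I$.

The report is at most a control variate here, as in [6, 7], so lies cannot bias $G$.

**Definition 4 (Pseudo-Reward).** Suppose a group $\Gamma$ was probed together with $I$, and the recommended arm $P$ was played. Let $H=Y_P-Y_I$ in the Value model and $H=X_P-X'_I$ in the Winner model. The pseudo-reward of the arms in $\Gamma$ is
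$$\phi(H)=\min\{H,2H\}.$$

Under truthful reports, the mean of $\phi(H)$ is an upper bound on the advantage over $I$ of every other arm in $\Gamma$. Gupta et al. [12] use such upper bounds, obtained there from prior knowledge, to avoid pulling arms that are far behind.

### 3.2 The Algorithm

The algorithm runs in phases $\ell=0,1,\dots$ with scales $A_\ell=2^\ell\, n\ln(e+L/n)$. In a phase of scale $A$, set
$$\beta=\frac{A^2}{n},\qquad U=8c(\beta+L),\qquad \sigma=\frac{4cn}{U},\qquad \pi=\frac{r\sigma}{2g},$$
$$\psi(u)=\frac\beta u+c\ln\Big(1+\frac Uu\Big),\qquad w(u)=-\psi'(u)=\frac{\beta}{u^2}+\frac{cU}{u(u+U)}.$$

Each arm has a *deficit* $u_j>0$. The phase starts with all $u_j=A$, all arms unmarked, and a counter $Z=0$. Each iteration has three steps.

**Step 1: Identify the active arms.** *Normalize* by adding the same real number to all deficits so that they remain positive and $\sum_jw(u_j)=1$. While some unmarked arm has $u_j>U$, mark it, subtract a *rebate* of $2L$ from $u_j$, and normalize again.

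Call $j$ *active* if $u_j\le U$, and *dormant* otherwise. Put
$$w_j=w(u_j),\qquad q_j=\tfrac12\big(w_j+\tfrac1n\big),\qquad \alpha_j=\frac{w_j}8,\qquad \theta_j=\frac\kappa{u_j}.$$
Draw the anchor $I$ from the distribution $v$ on active arms with $v_j\propto w_j-(\alpha_j+\theta_j)/2$.

**Step 2: Probe.** Independently of $I$, choose one of the following with equal probability.

- *Duel.* Draw $J\sim q$ and probe $\{I,J\}$.
- *Scan.* Draw a uniformly random group $\Gamma$ and probe $\Gamma\cup\{I\}$.

**Step 3: Play and update.** Toss fresh coins after the report arrives.

- In a duel with $J$ active, take at most one of two actions.
  - With probability $2\alpha_J/q_J$, audit. Subtract $G/\alpha_J$ from $u_J$, and add $\theta_J|G|/\alpha_J$ to $Z$.
  - With probability $2r\theta_J/q_J$, play the recommended arm.
- In a scan, with probability $r\sigma$, play the recommended arm and subtract $\phi(H)/\pi$ from the deficit of each dormant arm in $\Gamma$.
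- In all other cases, play $I$.

The phase ends once $Z\ge120cA$.

Lemma 1 shows that these steps are well defined. The normalization is that of implicitly normalized forecasters [4], and adding a logarithmic term for stability follows [5]. The rebate is related to the bonuses that cancel importance-weighted errors in [13, 14].

### 3.3 The Block Variant

When lies are few, it is better to merge arms. Partition them into $n'\le4n/k$ blocks of size at most $\lfloor k/2\rfloor$. Treat each block as one arm whose reward is the maximum within the block. Run one unending phase on these $n'$ arms, with two probes, $L=0$ and $A=n'$.

The reported value of a block is the largest report within it, and playing a block means playing its recommended arm. This variant tosses all coins of an iteration before probing. In the Winner model, a round that plays a prescribed block probes that block alone.

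## 4 Regret Analysis and Bounds

### 4.1 Concealment Time

**Definition 5 (Adequate Parameter).** The parameter $L$ is *adequate* if at least one of the following holds:

- $L\ge2gB$;
- the oracle is scheduled and $L\ge B$;
- $L\ge T$.

### 4.2 Regret Bounds

All implicit constants are universal. The bounds in this subsection hold in both models, and also at any stopping time bounded by $T$.

**Theorem 1 (Regret of Audit-and-Follow).** *If $L$ is adequate, then*
$$\mathrm{Reg}(T)=O\big(\sqrt{nB}+n\ln(e+L/n)\big).$$

**Theorem 2 (Regret of the Block Variant).** *The block variant has regret $O(n/k+B)$ against a scheduled oracle, and $O(n(B+1)/k)$ against a targeted oracle.*

**Corollary 1 (Upper Bounds on Regret).** *If $B$ is known, the upper bounds of Proposition 1 hold for all $T$ simultaneously. If only $T$ is known, the choice $L=T$ gives regret $O(\sqrt{nB}+n\ln(e+T/n))$ for all $B$ simultaneously.*

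### 4.3 Proof Sketch

Fix a comparator arm $a$. We track the regret together with the potential
$$F(u)=u_a+\sum_j\psi(u_j)\ \ge0 .$$

**i) Following reports pays for learning.** The better of two arms beats their average by half their absolute difference. This surplus covers the second-order cost of the audits. Paying for instability with this surplus is the principle of [1, 2], and following an imperfect oracle only occasionally is from [1].

**ii) Hidden audits make lies cheap.** An arm with small weight is probed far more often than it is audited. The oracle cannot tell which probes will matter, so a lie in a duel costs $O(n/A)$ in expectation.

**iii) The rebate covers concealment.** Lies about a dormant arm can bias its deficit by at most $2L$ in expectation. The rebate removes this amount in advance and raises $\sum_j\psi(u_j)$ by at most 1.

**iv) Each phase pays for the next.** A completed phase has either earned enough surplus to start the next one or absorbed many lies. Lies in duels cost $O(\min\{A,nB/A\})$ in a phase, and these terms sum to $O(\sqrt{nB})$.

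### 4.4 Discussion on Regret Bounds

**Optimality.** Each term in Proposition 1 is necessary.

**Theorem 3 (Lower Bounds).** *Let $2\le k\le n/2$. For each statement below there is a horizon $T$ at which it holds for every algorithm.*

*(a) In both models, a scheduled oracle forces regret $\Omega(n/k+\min\{B,\sqrt{nB}\})$, with independent i.i.d. arms.*

*(b) In both models, a targeted oracle forces regret $\Omega(\min\{n,n(B+1)/k\})$, with independent i.i.d. arms.*

*(c) In the Value model, a targeted oracle forces regret $\Omega(n\ln(1+(B+1)/k))$, with rewards fixed in advance. In both models, the same bound holds with independent i.i.d. arms at some stopping time bounded by $T$.*

Theorem 3 and Corollary 1 prove Proposition 1. With two probes and $B=n$, for example, scheduled lies leave the regret at $\Theta(n)$. Targeted lies raise it to $\Theta(n\ln n)$ in the Value model.

**Unknown number of lies.** The doubling trick from full information has no horizon-free analogue here.

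**Theorem 4 (Price of Adaptation).** *In either model, suppose an algorithm has $\mathrm{Reg}(T)\le R$ when the rewards are always $(1/2,0,\dots,0)$ and the oracle is truthful. Then, for some independent i.i.d. arms and a scheduled oracle with $B=T$,*
$$\mathrm{Reg}(T)\ge\tfrac18\,4^{-16R/n}\,(T-16R/n).$$

If $R$ does not grow with $T$, this bound is linear in $B$. Conversely, regret $O(\sqrt{nB})$ at $B=T$ forces $R=\Omega(n\ln(T/n))$ once $T/n$ is large. This matches Corollary 1.

## 5 Conclusion

Horizon-free regret in bandits with probes survives imperfect answers, with square-root dependence on the number of lies when that number is large. Bandit feedback adds two costs. The learner needs a bound on the number of lies, and it pays a logarithmic term when lies are aimed at its probes. Two questions remain.

**Independent arms at a fixed horizon.** Against a targeted oracle with $k\ll B\ll n\ln^2n$, we have not determined whether the term $n\ln(B/k)$ is needed. At a fixed horizon, negative regret on some runs may offset concealment on others.

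**High-probability bounds.** Our guarantees are in expectation. The optimal dependence on a confidence level is open.

## Appendix A: A Standard Result from Previous Work

**Fact 1** ([3], Theorem 5.1 and its proof). *For $n\ge2$ and any $T$, every bandit algorithm without probes has $\mathrm{Reg}(T)=\Omega(\min\{T,\sqrt{nT}\})$ on some instance with independent i.i.d. Bernoulli arms.*

## Appendix B: Results on the Potential

We use $A\ge n$, $\beta\ge n$, $g\le n$, $|G|\le2$ and $|\phi(H)|\le2$ throughout.

**Lemma 1.**

*(a) If $|\delta|\le u/2$, then $|\psi(u-\delta)-\psi(u)|\le4w(u)|\delta|$ and*
$$\psi(u-\delta)-\psi(u)\le w(u)\big(\delta+8\delta^2/u\big).$$

*(b) We have $\sigma\le1/2$ and $w(U)\le3c/(4U)<1/n$. Every active arm satisfies $\theta_j\le\alpha_j/2$ and $\theta_j\le\kappa nq_j/A$. Step 3 changes any deficit $u_j$ by at most $u_j/\kappa$.*

*(c) Normalizing does not increase $F$. A rebate increases $\sum_j\psi(u_j)$ by at most $1$.*

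*(d) At the start of a phase, $F\le(14c+2)A$.*

*Proof.* (a) The function $w$ is decreasing and $u^2w(u)$ is increasing. Hence, for $z\ge u/2$, we have $w(z)\le4w(u)$ and $\psi''(z)\le2w(z)/z\le16w(u)/u$. Both claims follow from Taylor's theorem.

(b) The first two claims follow from $U\ge8c\beta\ge8cn$. An active arm has $w_j\ge c/(2u_j)=16\theta_j$. Also,
$$q_j\ge\sqrt{w_j/n}\ge A/(nu_j).$$
An audit changes $u_j$ by at most $16/w_j\le u_j/\kappa$. A scan changes a dormant $u_j$ by at most $2/\pi\le U/c\le u_j/c$.

(c) The map $\lambda\mapsto F(u+\lambda\mathbf 1)$ is strictly convex on $(-\min_ju_j,\infty)$. Its derivative is $1-\sum_jw(u_j+\lambda)$, which increases from $-\infty$ to $1$. So the normalizing shift exists and is the minimizer. Since $2L\le U/(4c)$, a rebate costs at most $4w(U)\cdot2L\le3/4$.

(d) Initially $F=2A+cn\ln(1+U/A)$. We have $L/A\le L/n\le e^{A/n}$, so
$$U/A=8c(A/n+L/A)\le16c\,e^{A/n}.$$
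The logarithm is therefore at most $A/n+\ln(17c)\le14A/n$. ∎

By (b), an active arm exists, $v$ is a distribution, and deficits stay positive. The two action probabilities in a duel are each at most $1/2$, and $r\sigma\le1$.

## Appendix C: Results for One Iteration

In this appendix we condition on the past, including the state after the normalizations in Step 1. In the Value model we also condition on $X$ and put $x=X$. In the Winner model we put $x=\mu$. Let $d_j=x_j-\sum_iv_ix_i$, and let $p$ be the probability of a lie in this iteration.

Let $P$ be the recommended arm. We regard $G$ and $H$ as the values that would be obtained if the corresponding action were taken. Given the duel arm $J$ or the scan group $\Gamma$, the choice of action is independent of $I$, the rewards and the report. Conditioning on that choice therefore does not change their joint law.

For an active arm $j$, conditionally on a duel with $J=j$, define
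$$e_j=\mathbb E|G|,\qquad f_j=\mathbb E[X_P-X_I],\qquad p_j=\Pr(\text{lie}).$$
Conditionally on a scan of $\Gamma$, define
$$D_\Gamma=\mathbb E\Big[\max_{i\in\Gamma\cup\{I\}}X_i-X_I\Big]\ge0,\qquad f_\Gamma=\mathbb E[X_P-X_I],\qquad p_\Gamma=\Pr(\text{lie}).$$
By the law of total probability,
$$\sum_{j\text{ active}}\frac{q_j}{2}\,p_j+\sum_\Gamma\frac{p_\Gamma}{2g}\le p.\tag{1}$$

**Lemma 2 (Duels).** *In a duel with an active arm $j$, we have $\mathbb EG=d_j$ and*
$$f_j\ge\frac{d_j+e_j}2-\min\{e_j,2p_j\}.$$

*Proof.* Let $\Delta=X_j-X_I$. Then $X_P-X_I=(\Delta\pm|\Delta|)/2$, with the plus sign when the report is true. Thus
$$f_j\ge\tfrac12d_j+\tfrac12\mathbb E\big[|\Delta|\mathbf 1_{\rm true}\big]-\tfrac12\mathbb E\big[|\Delta|\mathbf 1_{\rm lie}\big].\tag{2}$$

In the Value model, $G$ has mean $\Delta$ given $I$ and the report, and $G=\Delta$ when the report is true. By Jensen's inequality, (2) remains valid with $|G|$ in place of $|\Delta|$. Its right side then equals $(d_j+e_j)/2-\mathbb E[|G|\mathbf 1_{\rm lie}]$. The last expectation is at most $\min\{e_j,2p_j\}$.

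In the Winner model, $G$ and $\Delta$ have the same law, because the arms are independent. The right side of (2) equals $(d_j+e_j)/2-\mathbb E[|\Delta|\mathbf 1_{\rm lie}]$, and the same bound applies. ∎

**Lemma 3 (Scans).** *In a scan of $\Gamma$, we have $f_\Gamma\ge D_\Gamma-p_\Gamma$ and $\mathbb EH\le D_\Gamma+p_\Gamma$. For every dormant $a\in\Gamma$,*
$$\mathbb E\phi(H)\ge d_a-2p_\Gamma.$$

*Proof.* Let $M=\max_{i\in\Gamma\cup\{I\}}X_i$. Then $M-\mathbf 1_{\rm lie}\le X_P\le M$, which gives the first claim.

In the Value model, $\phi(H)=H\in[0,1]$. A true report gives $H=M-X_I\ge X_a-X_I$. The other two claims follow.

In the Winner model, $\mathbb EH=f_\Gamma\le D_\Gamma$. Put $H^*=M-X'_I$. Since $\phi$ is 2-Lipschitz, $\mathbb E\phi(H)\ge\mathbb E\phi(H^*)-2p_\Gamma$. Since $\phi(h)=h-(-h)^+$,
$$\mathbb E\phi(H^*)=\mathbb E[M-X_I]-\mathbb E(X'_I-M)^+\ \ge\ \mathbb E(X_a-X_I)^+-\mathbb E(X'_I-X_a)^+.$$
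The anchor is active, so $I\ne a$. By independence we may replace $X'_I$ by $X_I$ in the last expectation. The right side is then $d_a$. ∎

Let $\rho$ be the regret of the iteration against $a$, divided by $r$. Let $\Delta F$ be the change of $F$ in Step 3, and let $\Gamma(a)$ be the group containing $a$. The expected increment of the counter is $\nu=\sum_{j\text{ active}}\theta_je_j$.

**Lemma 4 (Drift).**
$$\mathbb E[\rho+\Delta F]\le-\frac\nu4+\min\Big\{\nu,\frac{4\kappa n}{A}p\Big\}+2\sigma p+2p_{\Gamma(a)}\mathbf 1\{a\text{ dormant}\}.$$

*Proof.* Sums over $j$ run over active arms. Arm $j$ is audited with probability $\alpha_j$. The report of a duel with $j$ is followed with probability $r\theta_j$, and that of a scan of $\Gamma$ with probability $\pi$. An audit plays $J$ half of the time, either by a coin toss or in one of two rounds. Therefore
$$\mathbb E\rho=d_a-\sum_j\Big(\frac{\alpha_jd_j}{2}+\theta_jf_j\Big)-\frac{\sigma}{2g}\sum_\Gamma f_\Gamma.\tag{3}$$
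We pair each of these three terms with a part of $\Delta F$.

*The comparator.* If $a$ is active, Lemma 2 gives $d_a+\mathbb E\Delta u_a=0$. If it is dormant, Lemma 3 gives $d_a+\mathbb E\Delta u_a\le2p_{\Gamma(a)}$.

*Active arms.* By Lemma 1(a) and $G^2\le2|G|$, the expected change of $\psi(u_j)$ is at most
$$w_jd_j+\frac{8w_j\,\mathbb EG^2}{\alpha_ju_j}\le w_jd_j+\frac{128e_j}{u_j}=w_jd_j+\frac{\theta_je_j}4.$$
Sum over $j$, add the second term of (3), and apply Lemma 2. The result is at most
$$\sum_j\Big(w_j-\frac{\alpha_j+\theta_j}2\Big)d_j-\frac\nu4+\sum_j\theta_j\min\{e_j,2p_j\}.$$
The first sum is a multiple of $\sum_jv_jd_j=0$. The last sum is at most $\nu$. By Lemma 1(b) and (1), it is also at most $4\kappa np/A$.

*Dormant arms.* An update $\delta=\phi(H)/\pi$ of arm $i$ satisfies $8\delta^2/u_i\le|\delta|/3$, by Lemma 1(b). It therefore changes $\psi(u_i)$ by at most
$$w_i\Big(\delta+\frac{|\delta|}3\Big)=\frac{4w_iH}{3\pi},$$
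where the identity holds for both signs of $H$. The dormant arms of a group satisfy
$$\frac43\sum_iw_i\le\frac43\cdot\frac{2n}g\cdot\frac{3c}{4U}=\frac\sigma{2g}.$$
By Lemma 3, the total expected change over dormant arms is at most $\frac{\sigma}{2g}\sum_\Gamma(D_\Gamma+p_\Gamma)$. Adding the third term of (3) leaves at most $\frac{\sigma}{2g}\sum_\Gamma2p_\Gamma$, which is at most $2\sigma p$ by (1). ∎

## Appendix D: Regret Bounds

If the horizon or stopping time interrupts an iteration, we complete it truthfully. This changes the regret by at most 1. Whether an iteration starts is determined by the past, so the conditional bounds above may be summed.

**Proof of Theorem 1.** We may assume $B\le T$. Adequacy then gives $B\le L$. Let $E_\ell$ be the event that phase $\ell$ starts. Let $Z_\ell$ be its final counter, with $Z_\ell=0$ outside $E_\ell$. Let $M_\ell$ be the event that $a$ is marked during phase $\ell$.

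We sum Lemma 4 over the iterations of this phase and treat its terms in turn.

*Concealment.* A dormant arm is always marked. We claim that
$$\mathbb E\sum p_{\Gamma(a)}\mathbf 1\{a\text{ marked}\}\le L\Pr(M_\ell).\tag{4}$$
There is one case for each condition in Definition 5.

- By (1), $p_{\Gamma(a)}\le2gp$. Moreover, $\mathbb E\sum p\,\mathbf 1\{a\text{ marked}\}$ is the expected number of lies in the phase after the marking, which is at most $B\Pr(M_\ell)$. This proves (4) when $L\ge2gB$.
- For a scheduled oracle, at most $B$ terms are nonzero, and each is at most 1.
- In every case there are at most $T$ terms.

The rebate to $a$ lowers $u_a$ by $2L$ on $M_\ell$. By (4), it cancels the last term of Lemma 4 in expectation.

*Lies in scans.* Since $2\sigma B=nB/(\beta+L)\le n$, the terms $2\sigma p$ contribute at most $n\Pr(E_\ell)$.

*Lies in duels.* We have $\mathbb E\sum\nu=\mathbb EZ_\ell$ and $\mathbb E\sum p\le B$. Counter increments are at most 1, so $Z_\ell\le121cA_\ell$.

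By Lemma 1(c,d), $F$ starts at no more than $(14c+2)A_\ell$. Apart from the decrease of $2L$ already counted, Step 1 raises $F$ by at most $n$ over the whole phase. Since $F\ge0$, we obtain
$$\mathbb E\sum_{\text{phase }\ell}\rho\ \le\ 15cA_\ell\Pr(E_\ell)-\frac{\mathbb EZ_\ell}4+\min\Big\{121cA_\ell,\ \frac{4\kappa nB}{A_\ell}\Big\}.$$

On $E_{\ell+1}$ we have $Z_\ell/4\ge30cA_\ell=15cA_{\ell+1}$. The first two terms therefore telescope to at most $15cA_0$. Splitting the sum of the last terms at $A_\ell=\sqrt{nB}$ gives two geometric series, with total at most $(242c+8\kappa)\sqrt{nB}$. Hence
$$\mathrm{Reg}(T)\le30c\,n\ln(e+L/n)+486c\sqrt{nB}+1.\qquad∎$$

**Proof of Theorem 2.** It suffices to compete with the block $a$ that contains the comparator arm. Disjoint blocks of independent arms are independent. With truthful reports, an iteration thus exactly simulates one on $n'$ arms. From any normalized state, Lemma 4 gives $\mathbb E[\rho+\Delta F]\le0$.

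Couple each actual iteration with a truthful one that has the same starting state, coins and rewards. They agree unless a lie occurs. In either one, at most one deficit changes. By Lemma 1(a), $\sum_j\psi(u_j)$ changes in absolute value by at most $4w_j\cdot16/w_j=64$ in an audit, and by at most $4w(U)\cdot U/c\le3$ in a scan.

Let $W$ be the event that $u_a$ is selected for an update. It depends only on the state and the coins. Its probability $\omega$ is $\alpha_a$ or $\pi$, and the update has size at most $2/\omega$. Here $U=8cn'$ and $\sigma=1/2$, so $\omega\ge1/(128n')$. The two values of $\rho+\Delta F$ differ by at most
$$\mathbf 1_{\rm lie}\big(129+4\cdot\mathbf 1_W/\omega\big).$$

For a targeted oracle, these differences sum to $O(n'B)$. For a scheduled oracle, they vanish outside $B$ predetermined iterations, and have conditional expectation at most 133 in each of those. Finally, $F$ starts at $O(n')$, stays nonnegative, and is not increased by Step 1 because $L=0$. ∎

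**Proof of Corollary 1.** For a scheduled oracle, use Theorem 2 if $B<n$. Otherwise use Theorem 1 with $L=B$, noting that $n\ln(e+B/n)=O(\sqrt{nB})$.

For a targeted oracle, use Theorem 2 if $B<k$, noting that $z\le2\ln(1+z)$ on $[0,1]$. Otherwise use Theorem 1 with $L=2gB\le6nB/k$. When $k\le B<n$, the term $\sqrt{nB}\le n$ is absorbed by the logarithmic term. The last claim is Theorem 1 with $L=T$. ∎

## Appendix E: Lower Bounds

A true value report determines a true winner report. A lower bound for value reports with independent i.i.d. arms therefore holds in both models. Below, the runs of an algorithm on different instances share its random seed.

**Proof of Theorem 3(a,b).** Let a uniformly random arm $a$ always pay 1, and let all others pay 0. The oracle reports 0 for $a$ on its first $B$ probes. Take
$$T=\big\lfloor\min\{n/4,\ n(B+1)/(2k)\}\big\rfloor\ge1.$$

Consider the run in which all reports and observed rewards are 0. It plays at most $n/4$ arms, and it probes at most $n/2$ arms more than $B$ times. With probability at least $1/4$, arm $a$ is in neither set. The actual run is then identical and has regret $T$. Regret is never negative on these instances, so its expectation is at least $T/4$. This proves (b).

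The case $B=0$ gives $\Omega(n/k)$ with a truthful oracle. For the other term in (a), take $T=B$, let all reports be zero, and apply Fact 1. ∎

For the remaining proofs, the *reference run* has rewards $(1/2,0,\dots,0)$, a truthful oracle, and expected regret at most $R$. In that run, let $N_a$ and $Q_a$ count the plays and probes of arm $a$ in $T$ rounds. Let $a$ be uniform on $\{2,\dots,n\}$, and put $m=16R/n$.

We have $\mathbb E\sum_{a\ge2}N_a\le2R$ and $\sum_aQ_a\le kT$. Markov's inequality gives
$$\Pr(N_a>m)\le\tfrac14,\qquad\text{and}\qquad\Pr(Q_a\ge B)\le\tfrac14\quad\text{if }T\le\frac{nB}{8k}.\tag{5}$$

**Lemma 5.** *Suppose $T\le nB/(8k)$ or $T=B$. For some independent i.i.d. arms, some targeted oracle and some stopping time $\tau\le T$, the expected regret at $\tau$ is at least $\frac184^{-m}(T-m)$. If $T=B$, then $\tau=T$ and the oracle is scheduled.*

*Proof.* Change the rewards of $a$ to i.i.d. Bernoulli$(3/4)$. Let $\tau$ be the round of the $B$-th probe of $a$, or $T$ if that is earlier. The oracle reports the reference values through round $\tau$ and is truthful afterwards. It tells at most $B$ lies.

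Through round $\tau$, the played arm is independent of the current rewards. The expected regret at $\tau$ is therefore at least $\frac14\mathbb E\,\#\{t\le\tau:i_t\ne a\}$.

By (5), with probability at least $1/2$ we have $N_a\le m$ and either $Q_a<B$ or $T=B$. Fix such a seed and arm. With probability at least $4^{-m}$, arm $a$ pays 0 in all $N_a$ rounds in which the reference run plays it. The two runs then coincide, $\tau=T$, and the count is at least $T-m$. Averaging over $a$ proves the claim. ∎

**Proof of Theorem 4.** This is the case $T=B$ of Lemma 5. ∎

**Proof of Theorem 3(c).** The instance in part (b) has deterministic rewards. It proves both claims when $B/k$ is bounded by any fixed constant. So assume that $B/k$ is large, and take $T=\lfloor nB/(8k)\rfloor\ge nB/(16k)$. Suppose the algorithm guarantees regret at most $R$, and put $y=R/n$. It suffices to show $T/n\le8e^{35y}$.

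*Independent arms and stopping times.* Lemma 5 and $n\ge4$ give
$$T/n\le8y\,4^{16y}+16y/n\le12y\,4^{16y}\le e^{35y}.$$

*Rewards fixed in advance.* Fix an integer $s>R$ with $8s\le T$. Modify the reference instance so that $a$ pays 1 in the rounds $(s,8s]$, and all arms pay 0 afterwards. Through round $8s$, the oracle reports 0 for $a$ on its first $B$ probes. All other reports are truthful. The regret against $a$ is at least
$$-\frac s2+\frac12\,\#\{t\in(s,8s]:i_t\ne a\}.$$

Suppose the reference run plays $a$ during $(s,8s]$ with probability at most $1/4$. By (5), with probability at least $1/2$ it makes no such play and $Q_a<B$. The two runs then coincide through round $8s$. The expected regret is thus at least $-s/2+7s/4>R$, a contradiction.

Apply this to $s=8^is_0$ for $0\le i<h$, where $s_0=\lfloor R\rfloor+1$ and $h=\lfloor\log_8(T/s_0)\rfloor$. These windows are disjoint, and each contributes at least $(n-1)/8\ge n/16$ to the expected regret of the reference run. Hence $h\le16y$, and
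$$T/n\le8^{h+1}s_0/n\le8\cdot8^{16y}(y+1)\le8e^{35y}.\qquad∎$$
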